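# STRONG CONSISTENCY ALMOST EVERYWHERE OF A SEQUENTIAL DENSITY ESTIMATOR: INTEGRABLE KERNELS, REGULAR BANDWIDTHS AND THE CLASS $L\log L$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from an unknown density $f$ on $R^p$. We consider the sequential estimator

$$
f_0(x)=K(x),\qquad f_n(x)=(1-a_n)f_{n-1}(x)+\frac{a_n}{h_n^p}K\Big(\frac{x-X_n}{h_n}\Big). \tag{F}
$$

The case $a_n=1/n$ is due to Wolverton and Wagner [11] and Yamato [12], and its strong consistency was studied by Davies [2]. Isogai [5, Theorem 3.1] took $a_n=a/n$ with $\frac12<a\le1$. He proved that $f_n(x)\to f(x)$ a.s. at each continuity point of $f$, provided that $h_n\to0$, $\sum(n^2h_n^p)^{-1}<\infty$, and $K$ is integrable, bounded and $o(\|y\|^{-p})$ at infinity. Mokkadem, Pelletier and Slaoui [7] treated more general coefficients for smooth densities and bounded continuous kernels.

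The closest earlier result for discontinuous densities is that of Devroye [3]. For $a_n=1/n$ he obtained strong consistency at almost every $x$, for every $f$ and under mild bandwidth conditions, when $K$ is a bounded density with an integrable radial majorant. Such theorems rest on the convergence of the mean of each single term in (F). For general unbounded $f$ that convergence needs a hypothesis on the shape of $K$, such as the majorant condition [10, Chapter III] or the regularity condition of Zó [14].

In this paper we shall show that no hypothesis on the shape of $K$ is needed if $f\log^+f$ is integrable and the bandwidths decrease regularly. For instance, let $h_n=n^{-r/p}$ with $0<r<1$, and let $a_n$ be of exact order $1/n$. Then, **for every integrable $K$ with $\int K=1$, we have $f_n(x)\to f(x)$ a.s. at almost every point of any open set on which $f\log^+f$ is integrable.** The kernel may be unbounded, may change sign, and need not tend to zero at infinity. The reason is that (F) averages over many distinct bandwidths, and this smooths the kernel along rays.

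Among regularly decreasing bandwidths with $nh_n^p\to\infty$, we determine exactly those for which this statement holds. We also show that $\log^+f$ cannot be replaced in the theorem by any function of smaller order. The corresponding statement for the Parzen–Rosenblatt estimator is false, even for Isogai's kernels and densities lying in every $L^q$, $q<\infty$. For kernels with an integrable radial majorant, Devroye's theorem asks less of $f$ and $h_n$ than ours.

Section 2 contains the conditions and the auxiliary results. Section 3 gives the strong consistency, the necessity of the bandwidth condition, and the asymptotic normality for bounded kernels. Section 4 treats the optimality of the class $L\log L$ and the comparison with the nonsequential estimator.

## 2. Preliminaries and auxiliary results.

Throughout, $f$ and $K$ are finite Borel functions, and we assume

**(K1)** $\int|K|<\infty$ and $\int K=1$;

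**(A)** $0<a_n\le1$ and $0<\inf na_n\le\sup na_n<\infty$.

Put $K_n(y)=h_n^{-p}K(y/h_n)$ and $\lambda_n=nh_n^p$. The following conditions are used only where stated. The first five keep the labels they have in [5].

**(K2)** $K$ is bounded.

**(K3)** $\|y\|^pK(y)\to0$ as $\|y\|\to\infty$.

**(H1)** $h_n\to0$.

**(H3)** $\lambda_n\to\infty$.

**(H5)** $\sum(n\lambda_n)^{-1}<\infty$.

**(H6)** $n^\gamma h_n$ is eventually nonincreasing for some $\gamma>0$, and $\inf h_{2n}/h_n>0$.

**(H7)** $\displaystyle\sup_{t>0}\sum_{n:\ t\le\lambda_n<2t}n^{-1}<\infty$.

Condition (H7) is an analogue of the counting condition of Jamison, Orey and Pruitt [6]. We shall distinguish two cases:

**Case I.** (H3) and (H7) hold.

**Case II.** (H5) holds and $\int K^2<\infty$.

The letters $c,C$ denote positive constants which may change from line to line, and $|B|$ is the Lebesgue measure of $B$. Write

$$
I_j=\{2^j,\dots,2^{j+1}-1\},\qquad \Lambda_j=\lambda_{2^j},\qquad \langle v_m\rangle_j=2^{-j}\sum_{m\in I_j}v_m .
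$$

Note that $\sum|v_m|/m<\infty$ implies $\langle|v_m|\rangle_j\to0$.

Suppose that (H6) holds. Then (H1) holds, and for large $j$, $n=2^j$ and $m\in I_j$,

$$
ch_n\le h_m\le h_n,\qquad c\Lambda_j\le\lambda_m\le2\Lambda_j,\qquad h_m-h_{m+1}\ge c_0h_n/n \tag{2.0.1}
$$

with a constant $c_0>0$. If $m<m'$ are large and $h_m,h_{m'}\in[t,3t]$, then $(m'/m)^\gamma\le3$. Hence

$$
\sup_{t>0}\sum_{m:\ t\le h_m\le3t}m^{-1}<\infty. \tag{2.0.2}
$$

By (2.0.1), (H5) implies $\sum\Lambda_j^{-1}<\infty$, and therefore (H3). Likewise, (H7) implies that the number of $j$ with $\Lambda_j\in[t,2t)$ has a bound $N$ independent of $t$.

LEMMA 2.1. *Let $u_n=(1-a_n)u_{n-1}+a_n(v_n+w_n)$. If $\langle|v_m|\rangle_j\to0$ and $\sum a_nw_n$ converges, then $u_n\to0$.*

PROOF. Put $r_n=\sum_{m>n}a_mw_m$. Then $u_n+r_n$ satisfies the same recursion with $v_n+r_{n-1}$ in place of $v_n+w_n$. So we may assume $w_n=0$. By (A), $\prod_{m\in I_j}(1-a_m)\le\theta$ for some $\theta<1$, and $\eta_j=\sum_{m\in I_j}a_m|v_m|\to0$. The assertion follows from

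$$
|u_{2^{j+1}-1}|\le\theta|u_{2^j-1}|+\eta_j,\qquad \max_{n\in I_j}|u_n|\le|u_{2^j-1}|+\eta_j .
$$

Define

$$
\bar K_n=K_n1\{|K_n|\le n\},\qquad b_n(x)=\int|\bar K_n(y)|\,|f(x-y)-f(x)|\,dy .
$$

LEMMA 2.2. *In Case I and in Case II,*

$$
\sum_n\int\min\{1,n^{-2}K_n(y)^2\}\,dy<\infty, \tag{2.2.1}
$$

*and for almost every $x$,*

$$
\sum_nE\min\{1,n^{-2}K_n(x-X_n)^2\}<\infty. \tag{2.2.2}
$$

*Moreover, $f_n(x)\to f(x)$ a.s. at every $x$ which satisfies (2.2.2) and*

$$
\langle b_m(x)\rangle_j\to0. \tag{2.2.3}
$$

PROOF. The series (2.2.1) equals $\int\sum_nn^{-1}\min\{\lambda_n,K(u)^2/\lambda_n\}\,du$. It is plainly finite in Case II. In Case I, for each integer $s$, the indices with $2^s|K(u)|\le\lambda_n<2^{s+1}|K(u)|$ contribute at most $C2^{-|s|}|K(u)|$ to the integrand, by (H7). This proves (2.2.1). The integral over $x$ of the series (2.2.2) is the series (2.2.1), so (2.2.2) holds almost everywhere.

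Let $\varepsilon_n=\int_{|K|>\lambda_n}|K|$. In Case I, $\varepsilon_n\to0$. In Case II, $\varepsilon_n\le\lambda_n^{-1}\int K^2$, so $\sum\varepsilon_n/n<\infty$. In both cases $\langle\varepsilon_m\rangle_j\to0$. Now put

$$
v_n=E\bar K_n(x-X_n)-f(x),\qquad w_n=K_n(x-X_n)-E\bar K_n(x-X_n).
$$

Then $|v_n|\le b_n(x)+f(x)\varepsilon_n$. By (2.2.2), the Borel–Cantelli lemma and Kolmogorov's convergence theorem, $\sum a_nw_n$ converges a.s. Lemma 2.1, applied to $u_n=f_n(x)-f(x)$, completes the proof.

The next lemma is a variant of the mean value theorem for exponential sums (cf. [8]).

LEMMA 2.3. *Let $t_1,\dots,t_n$ be real numbers at mutual distances at least $\delta>0$. Put*

$$
\phi(s)=\frac1n\sum_ke^{ist_k},\qquad \Delta(s)=\phi(s)\Big(1-\frac1\delta\int_0^\delta e^{-is\tau}d\tau\Big).
$$

*Then $\int_{-T}^T|\Delta(s)|^2ds\le16\pi T/n$ for all $T>0$.*

PROOF. Let $T'=\max(T,1/\delta)$ and $w(s)=\{\sin(s/2T')/(s/2T')\}^2$. We have $w\ge\frac12$ on $[-T,T]$ and $\int w=2\pi T'$. The Fourier transform of $w$ vanishes outside $(-1/T',1/T')\subset(-\delta,\delta)$. Therefore

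$$
\int_{-T}^T|\phi|^2\le2\int w|\phi|^2=4\pi T'/n .
$$

On $[-T,T]$ we have $|\Delta|\le\min(2,\delta T)|\phi|$. Since $\min(4,\delta^2T^2)\,T'\le4T$, the lemma follows.

The following proposition is an instance of the method of rotations of Calderón and Zygmund [1].

PROPOSITION 2.4. *Let $g\ge0$ be a Borel function with $\int g(1+\log^+g)<\infty$. Then, for almost every $x$,*

$$
\lim_{h\downarrow0}\int|K(u)|\,\frac1h\int_0^hg(x-tu)\,dt\,du=\|K\|_1\,g(x).
$$

PROOF. For $u\ne0$ let $M_ug(x)=\sup_{h>0}h^{-1}\int_0^hg(x-tu)\,dt$. Apply the one-dimensional differentiation theorem and maximal inequality [10, Chapter I, §1] on the lines parallel to $u$. They give $h^{-1}\int_0^hg(x-tu)\,dt\to g(x)$ for almost every $x$, and

$$
|\{M_ug>\alpha\}|\le C\alpha^{-1}\int_{g>\alpha/2}g
$$

with an absolute constant. Integration over $\alpha>2$ yields $\int_BM_ug\le2|B|+C\int g\log^+g$ for every ball $B$.

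By Fubini's theorem, almost every $x$ has two properties: $\int|K(u)|M_ug(x)\,du<\infty$, and the above convergence holds for almost every $u$. Dominated convergence gives the result.

We now come to the main estimate. Comparing a singular average with a smoothed one in $L^2$ is a familiar device (see [4]), and splitting $g$ by height goes back to Yano [13]. The new point is the bound (2.5.4), which requires no regularity of the kernel.

LEMMA 2.5. *Assume (H6), fix $L>0$, and put*

$$
G_j(u)=|K(u)|\,1\{|K(u)|\le2\Lambda_j,\ \|u\|\le L/h_{2^j}\}.
$$

*Let $g\ge0$ be an integrable Borel function. Suppose that Case I holds and $\int g\log^+g<\infty$, or that Case II holds and $\int g^2<\infty$. Then, for almost every $x$,*

$$
\limsup_{j\to\infty}\Big\langle\int G_j(u)g(x-h_mu)\,du\Big\rangle_j\le c_0^{-1}\|K\|_1\,g(x). \tag{2.5.1}
$$

PROOF. We consider only those $j$ for which (2.0.1) holds. Put $n=2^j$ and $\delta_j=c_0h_n/n$. For $0\le G\le G_j$ define

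$$
T_j^Gg(x)=\frac1n\sum_{m\in I_j}\int G(u)g(x-h_mu)\,du,
$$

$$
S_j^Gg(x)=\frac1{n\delta_j}\sum_{m\in I_j}\int_{h_m-\delta_j}^{h_m}\int G(u)g(x-tu)\,du\,dt,
$$

and $D_j^G=T_j^G-S_j^G$. The intervals $(h_m-\delta_j,h_m]$ are disjoint and lie in $(0,h_n]$. Hence

$$
S_j^{G_j}g(x)\le c_0^{-1}\int|K(u)|\,\frac1{h_n}\int_0^{h_n}g(x-tu)\,dt\,du .
$$

By Proposition 2.4 it suffices to prove

$$
D_j^{G_j}g\to0\quad\text{almost everywhere.} \tag{2.5.2}
$$

The operator $D_j^G$ is a convolution, and clearly

$$
\|D_j^Gg\|_1\le2\|G\|_1\|g\|_1. \tag{2.5.3}
$$

Its Fourier multiplier is $\int G(u)\Delta(-\xi\cdot u)\,du$, where $\Delta$ is formed as in Lemma 2.3 from the points $h_m$, $m\in I_j$, and $\delta=\delta_j$. For $\xi\ne0$, enclose the ball $\|u\|\le L/h_n$ in a cube of side $2L/h_n$ with one edge parallel to $\xi$. Lemma 2.3 with $T=L\|\xi\|/h_n$ gives

$$
\int_{\|u\|\le L/h_n}|\Delta(-\xi\cdot u)|^2du\le\Big(\frac{2L}{h_n}\Big)^{p-1}\frac{16\pi L}{nh_n}=\frac{8\pi(2L)^p}{\Lambda_j}.
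$$

By the Schwarz inequality and Plancherel's theorem,

$$
\|D_j^Gg\|_2^2\le C\Lambda_j^{-1}\|G\|_2^2\|g\|_2^2. \tag{2.5.4}
$$

In Case II this gives $\sum_j\|D_j^{G_j}g\|_2^2<\infty$, and (2.5.2) follows.

In Case I write $G_j=\sum_{k\ge0}G_{jk}$, where

$$
G_{jk}=G_j1\{2^{-k}\Lambda_j<|K|\le2^{1-k}\Lambda_j\}.
$$

For fixed $u$ and $k$, at most $N$ indices $j$ satisfy $G_{jk}(u)\ne0$. Thus

$$
\sum_j\|G_{jk}\|_1\le N\|K\|_1,\qquad \Lambda_j^{-1}\|G_{jk}\|_2^2\le2^{1-k}\|G_{jk}\|_1. \tag{2.5.5}
$$

Put $g_k'=g1\{g>2^{k/2}\}$ and $g_k''=g-g_k'$. Then $D_j^{G_j}g=Y_j+Z_j$, where

$$
Y_j=\sum_kD_j^{G_{jk}}g_k',\qquad Z_j=\sum_kD_j^{G_{jk}}g_k'' .
$$

Both series converge absolutely in $L^1$ by (2.5.3). From (2.5.3) and (2.5.5),

$$
\sum_j\|Y_j\|_1\le2N\|K\|_1\sum_k\|g_k'\|_1\le C\int g(1+\log^+g)<\infty .
$$

Since $\|g_k''\|_2^2\le2^{k/2}\|g\|_1$, Minkowski's inequality with (2.5.4) and (2.5.5) gives

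$$
\Big(\sum_j\|Z_j\|_2^2\Big)^{1/2}\le\sum_k\Big(\sum_j\|D_j^{G_{jk}}g_k''\|_2^2\Big)^{1/2}\le C\|g\|_1^{1/2}\sum_k2^{-k/4}<\infty .
$$

Hence $Y_j\to0$ and $Z_j\to0$ almost everywhere. This proves (2.5.2) and the lemma.

## 3. Strong consistency and asymptotic normality.

The following theorem is our main result. It assumes nothing about $f$ outside the set $U$.

THEOREM 3.1. *Assume (K1), (A) and (H6), and let $U\subset R^p$ be open. Suppose that either*

(i) *(H3) and (H7) hold, and $\int_Uf\log^+f<\infty$; or*

(ii) *(H5) holds, $\int K^2<\infty$, and $\int_Uf^2<\infty$.*

*Then, for almost every $x\in U$,*

$$
\lim_{n\to\infty}f_n(x)=f(x)\quad\text{a.s.} \tag{3.1.1}
$$

*If in addition $K$ is bounded, then $E(f_n(x)-f(x))^2\to0$ for almost every $x\in U$.*

PROOF. By Lemma 2.2, it is enough for (3.1.1) to verify (2.2.3) almost everywhere in a ball $B$, with center $x_0$ and radius $\delta$, whose concentric double $B'$ lies in $U$. Countably many such balls cover $U$. For $x\in B$ write $b_m=b_m'+b_m''$, where $b_m'$ is the part of the integral over $x-y\in B'$.

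If $z=x-y\notin B'$ and $d=\|z-x_0\|$, then $\delta\le d/2\le\|y\|\le3d/2$. Therefore

$$
b_m''(x)\le W_m(x)+f(x)\int_{\|u\|\ge\delta/h_m}|K(u)|\,du,\qquad W_m(x)=\int_{z\notin B'}|K_m(x-z)|f(z)\,dz .
$$

The second term tends to zero. By (2.0.2),

$$
\int_B\sum_m\frac{W_m(x)}m\,dx\le\int_{z\notin B'}f(z)\int|K(u)|\sum_m\frac{1\{d/2\le h_m\|u\|\le3d/2\}}m\,du\,dz\le C\|K\|_1 .
$$

Thus $\langle b_m''(x)\rangle_j\to0$ for almost every $x\in B$.

In $b_m'$ we have $\|y\|\le3\delta$. Substitute $y=h_mu$. The condition $|K_m(y)|\le m$ becomes $|K(u)|\le\lambda_m$. So, by (2.0.1), there is an $L$ such that $|K(u)|=G_j(u)$ wherever the integrand is nonzero, for all large $j$ and $m\in I_j$. For rational $q$ put $g_q=|f-q|1_{B'}$. Then

$$
b_m'(x)\le\int G_j(u)g_q(x-h_mu)\,du+\|K\|_1|f(x)-q| .
$$

Each $g_q$ satisfies the hypothesis of Lemma 2.5. Hence, for almost every $x\in B$ and all rational $q$,

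$$
\limsup_j\langle b_m'(x)\rangle_j\le(1+c_0^{-1})\|K\|_1|f(x)-q| .
$$

Letting $q\to f(x)$, we obtain (2.2.3), and hence (3.1.1).

If $K$ is bounded, then $\bar K_m=K_m$ for large $m$, because $\lambda_m\to\infty$. So (2.2.3) and Lemma 2.1 give $Ef_n(x)\to f(x)$. With $\beta_{mn}=\prod_{k=m+1}^n(1-a_k)$ we have

$$
\operatorname{Var}f_n(x)=\sum_{m\le n}a_m^2\beta_{mn}^2\operatorname{Var}K_m(x-X_m). \tag{3.1.2}
$$

Here $0\le\beta_{mn}\le1$, and $\beta_{mn}\to0$ for fixed $m$. Also $\sum a_m^2\operatorname{Var}K_m(x-X_m)<\infty$ by (2.2.2). Thus the variance tends to zero, which completes the proof.

At continuity points, (H6) can be dispensed with under a classical side condition. Since (K1) and (K2) imply $\int K^2<\infty$, the next theorem contains the almost sure assertion of [5, Theorem 3.1].

THEOREM 3.2. *Assume (H1), and Case I or Case II. If $f$ is bounded or $K$ satisfies (K3), then (3.1.1) holds at every continuity point $x$ of $f$.*

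PROOF. Choose $\delta$ so that $f(x-y)$ is bounded on $\|y\|<\delta$, taking $\delta=\infty$ if $f$ is bounded. This region makes a finite contribution to (2.2.2), by (2.2.1). It contributes $o(1)$ to $b_n(x)$, by dominated convergence after the substitution $y=h_nu$.

If $\delta<\infty$, then (K3) gives $\sup_{\|y\|\ge\delta}|K_n(y)|\to0$, and (K1) gives $\int_{\|y\|\ge\delta}|K_n|\to0$. So the remaining region contributes $O(n^{-2})$ to the terms of (2.2.2) and $o(1)$ to $b_n(x)$. Lemma 2.2 now applies.

We next show that (H7) is exactly the condition under which all integrable kernels are admissible.

THEOREM 3.3. *Assume (A), (H3) and (H6). The following statements are equivalent.*

(a) *Condition (H7) holds.*

(b) *For every $K$ satisfying (K1) and every density with $\int f\log^+f<\infty$, (3.1.1) holds for almost every $x$.*

(c) *For $f$ uniform on $[0,1]^p$ and every compactly supported probability density $K$, (3.1.1) holds at some interior point of the cube.*

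PROOF. Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (H7) fails. By (H3) the sums in (H7) are bounded for $t\le1$. So there are $t_k\ge1$ with $\sum_{t_k\le\lambda_n<2t_k}n^{-1}\ge4^k$, $k\ge1$. Let $Q_k$ be the cube centered at $0$ with volume $2^{-k-1}/t_k$. Put $K=\sum_k2t_k1_{Q_k}$ away from the origin, and $K(0)=0$. This is a compactly supported probability density, and for every $k$,

$$
\sum_nh_n^p|\{K\ge\lambda_n\}|\ge\sum_{t_k\le\lambda_n<2t_k}\frac{t_k}n|Q_k|\ge2^{k-1}.
$$

So the series diverges. At any interior point $x$, its $n$th term equals $P(K_n(x-X_n)\ge n)$ for large $n$. By the second Borel–Cantelli lemma, almost surely

$$
f_n(x)-(1-a_n)f_{n-1}(x)\ge na_n\ge c
$$

infinitely often. Then $f_n(x)$ has no finite limit, and (c) fails. This concludes the proof.

The variance formula of [5] and [7] also extends to discontinuous densities.

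COROLLARY 3.4. *Let $K$ satisfy (K1) and (K2). Let $h_n=n^{-r/p}$ and $a_n=a/n$, with $0<r<1$ and $(1-r)/2<a\le1$. If $U$ is open and $\int_Uf\log^+f<\infty$, then for almost every $x\in U$,*

$$
\lambda_n\operatorname{Var}f_n(x)\to\sigma^2(x)=\frac{a^2}{2a+r-1}f(x)\int K^2,
$$

*and $\lambda_n^{1/2}(f_n(x)-Ef_n(x))$ converges in law to $N(0,\sigma^2(x))$.*

PROOF. Put $\mu_m=EK_m(x-X_m)$, $V_m=h_m^p\operatorname{Var}K_m(x-X_m)$ and $V=f(x)\int K^2$. For every $M>0$,

$$
h_m^p|\mu_m|\le\|K\|_\infty\int_{f>M}f+Mh_m^p\|K\|_1,
$$

so $h_m^p\mu_m\to0$. The proof of Theorem 3.1 gives (2.2.3) almost everywhere in $U$ for both of the bounded kernels $K$ and $K^2/\int K^2$. It follows that $\langle h_m^p\mu_m^2\rangle_j\to0$ and $\langle|V_m-V|\rangle_j\to0$.

Let $\theta=2a+r-1>0$. The quantity $\beta_{mn}(n/m)^a$ is bounded, and tends to $1$ as $m\to\infty$, uniformly in $n\ge m$. By (3.1.2), $\lambda_n\operatorname{Var}f_n(x)=\sum_mw_{mn}V_m$, where

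$$
0\le w_{mn}\le Cm^{-1}(m/n)^\theta,\qquad \sum_mw_{mn}\to a^2/\theta .
$$

The first assertion follows, since

$$
\sum_mw_{mn}|V_m-V|\le C\sum_{2^j\le n}(2^j/n)^\theta\langle|V_m-V|\rangle_j\to0 .
$$

The independent summands of the normalized estimator are bounded by $C\max(n^{-\theta/2},n^{-(1-r)/2})$. Hence Lindeberg's theorem gives the second assertion.

In particular, the choice $a=1-r$ still reduces the limiting variance by the factor $1-r^2$ relative to $a=1$.

EXAMPLE. Suppose that $n(1-h_{n+1}/h_n)\to r/p$ with $0<r<1$. This is the type of bandwidth used in [7], and it includes $h_n=n^{-r/p}(\log(n+1))^b$. For small $\gamma>0$, the sequence $n^\gamma h_n$ eventually decreases and $n^{-\gamma}\lambda_n$ eventually increases. Thus (H3), (H5), (H6) and (H7) all hold.

The sequence $h_n^p=(\log(n+1))^2/n$ satisfies (H5) and (H6), but not (H7). For it, part (ii) of Theorem 3.1 applies, while statement (b) of Theorem 3.3 is false.

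## 4. Optimality of the conditions and comparison of estimators.

In this section $\Phi:[0,\infty)\to[0,\infty)$ is a nondecreasing function. We shall twice build a density in the following way. Let $g_l\ge0$, $l\ge1$, be Borel functions supported in a fixed cube, with

$$
\int g_l\,(1+\Phi(g_l))\le2^{-l}. \tag{4.0.1}
$$

Then $g_l\to0$ almost everywhere, so $\sup_lg_l$ is attained almost everywhere. Its integral is at most $1$. Spread the missing mass uniformly over a distant unit cube. The result is a compactly supported density $f$ with

$$
f\ge g_l\ \text{ a.e. for all } l,\qquad \int f\Phi(f)<\infty. \tag{4.0.2}
$$

LEMMA 4.1. *Let $K$ be a bounded probability density, and assume (H5). For almost every $x$ such that $\limsup_j\langle K_m*f(x)\rangle_j=\infty$, we have $\limsup_nf_n(x)=\infty$ a.s.*

PROOF. The integral over $x$ of $\sum n^{-2}EK_n(x-X_n)^2$ equals $\int K^2\sum(n\lambda_n)^{-1}$, which is finite. So, for almost every $x$, the series $\sum a_n\{K_n(x-X_n)-K_n*f(x)\}$ converges a.s. At the points in question it follows that

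$$
\limsup_j\sum_{m\in I_j}a_mK_m(x-X_m)=\infty\quad\text{a.s.}
$$

All terms in (F) are nonnegative, and $\prod_{m\in I_j}(1-a_m)\ge c$ for large $j$. Hence $f_{2^{j+1}-1}(x)$ is at least $c$ times the last sum, and the lemma follows.

### 4.1. Optimality of the class $L\log L$.

Fix $0<r<1$ and put $\rho=r/p$. We interpolate $n^{-\rho}$ geometrically between the powers of two:

$$
h_m=2^{-\rho\ell(m)},\qquad \ell(m)=j+2^{-j}(m-2^j)\quad\text{for } m\in I_j. \tag{4.1.1}
$$

We have $\ell(m+1)-\ell(m)\ge1/m$ and $|\ell(m)-\log_2m|\le1$. Therefore (H3), (H5), (H6) and (H7) hold.

THEOREM 4.2. *Assume (A), let $h_n$ be given by (4.1.1), and suppose that $\Phi(t)/\log t\to0$ as $t\to\infty$. There are a bounded radial probability density $K$ and a compactly supported density $f$ such that $\int f\Phi(f)<\infty$ and*

$$
\limsup_nf_n(x)=\infty\quad\text{a.s. for almost every }x\in[0,1]^p .
$$

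PROOF. The constants in this proof depend only on $p$ and $r$. For $y\ne0$ put $v(y)=\rho^{-1}\log_2\|y\|$. Then $v(y/h_m)=v(y)+\ell(m)$, and the image of Lebesgue measure under $v$ is a constant multiple of $2^{rv}dv$.

Fix a positive integer $J$. Since $r<1$, there is a set $\mathcal D\subset\{J+1,\dots,2J\}$ with

$$
\#\{i\in\mathcal D:i\le j\}=\lfloor r(j-J)\rfloor\qquad(J\le j\le2J).
$$

For these $j$, let $F_j$ be the set of real $v$ whose binary digit $\lfloor2^iv\rfloor\bmod2$ is zero for every $i\in\mathcal D$ with $i>j$. It has period $1$, is a union of dyadic intervals of length $2^{-2J}$, and has density within a factor $2$ of $2^{r(j-2J)}$. Define

$$
\kappa(y)=1\{v(y)\in F_J\cap[J,J+2)\},\qquad A_j=\{y:v(y)\in F_j\cap[J-j,J-j+1)\}.
$$

Then $\int\kappa\le C_1$, where $C_1$ does not depend on $J$. The sets $A_J,\dots,A_{2J}$ are disjoint and lie in the ball $\|y\|<2$, and $|A_j|\ge c2^{-rJ}$.

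Let $y\in A_j$, and let $m$ run through $I_j$. The number $v(y)+\ell(m)$ stays in $[J,J+2)$. Its digits beyond the $j$th do not change, while its first $j$ digits after the binary point take each of the $2^j$ possible patterns once. Thus $\kappa(y/h_m)=1$ for a proportion $2^{-\lfloor r(j-J)\rfloor}$ of these $m$. As $h_m^{-p}\ge2^{rj}$, we obtain

$$
\big\langle h_m^{-p}\kappa(y/h_m)\big\rangle_j\ge2^{rJ}\qquad(y\in A_j,\ J\le j\le2J). \tag{4.2.1}
$$

Form $A_j'\subset A_j$ by keeping only the middle third of each dyadic $v$-interval of length $2^{-2J}$. Put $A'=\bigcup_jA_j'$. Then $|A'|\ge cJ2^{-rJ}$. On $v\ge-J$ we have $d\|y\|/dv\ge c2^{-J}$. So there is a ball $B_J$, centered at $0$ and of radius $c2^{-3J}<1$, such that $A_j'+B_J\subset A_j$ for all $j$.

Now fix $l\ge1$. As in Stein [9], we use random translations. Take $\nu=\lceil5^pl/|A'|\rceil$ independent uniform points in $[-2,3]^p$; note that $\nu\le Cl2^{rJ}/J$. A given $x\in[0,1]^p$ lies in none of the corresponding translates of $A'$ with probability $(1-5^{-p}|A'|)^\nu\le e^{-l}$. Hence there are $z_1,\dots,z_\nu\in[-2,3]^p$ such that the sets $z_k+A'$ cover $[0,1]^p$ apart from a set of measure at most $e^{-l}$.

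Let $g_l$ be equal to $H=l2^l2^{-rJ}/|B_J|$ on $\bigcup_k(z_k+B_J)$, and zero elsewhere. Then

$$
\int g_l(1+\Phi(g_l))\le Cl^22^l\,\frac{1+\Phi(Cl2^l2^{3pJ})}J .
$$

For fixed $l$ the right side tends to zero as $J\to\infty$. Choose $J=J_l\ge l$ so that (4.0.1) holds, and denote the corresponding $\kappa$ by $\kappa^{(l)}$.

Let $f$ satisfy (4.0.2), and let $K$ be the probability density proportional to $\sum_l2^{-l}\kappa^{(l)}$. It is bounded and radial, and $K\ge2^{-l}\kappa^{(l)}/C_1$. If $x\in z_k+A_j'$ at stage $l$, then $j\ge l$, and (4.2.1) gives

$$
\langle K_m*f(x)\rangle_j\ge C_1^{-1}2^{-l}\,2^{rJ}H|B_J|=l/C_1 .
$$

By the Borel–Cantelli lemma, almost every $x\in[0,1]^p$ is covered at all sufficiently late stages. Lemma 4.1 completes the proof.

REMARK. Theorem 4.2 shows that the integrability condition in Theorem 3.1(i) is best possible over the bandwidths admitted there. We do not know whether it can be relaxed for the single sequence $h_n=n^{-r/p}$.

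A related endpoint question, for continuous averages over dilations, is Stein's problem on rough maximal operators; for recent counterexamples see [15] and its references. Those examples use angular irregularity of the kernel, whereas the kernel above is radial and $p=1$ is allowed.

### 4.2. Comparison with the nonsequential estimator.

Let $\tilde f_n(x)=n^{-1}\sum_{k\le n}K_n(x-X_k)$ be the Parzen–Rosenblatt estimator. The next theorem shows that Theorem 3.1 depends on averaging over distinct bandwidths. Its proof is a lattice construction of the kind usual in divergence theorems for convolutions.

THEOREM 4.3. *Let $\Phi$ be arbitrary and assume (H1). There are a probability density $K$ satisfying (K2) and (K3), and a density $f$ with $\int f\Phi(f)<\infty$, such that*

$$
\limsup_nK_n*f(x)=\infty\quad\text{for every }x\in[0,1]^p. \tag{4.3.1}
$$

*If (H3) also holds, then $\limsup_n\tilde f_n(x)=\infty$ a.s. for every $x\in[0,1]^p$.*

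PROOF. Fix $l$, put $H=l2^l$, and let $M\ge4$ be an integer. Let $\psi(u)=\min(1,\|u\|^{-p})$. Choose $R$ with $\int_{\|u\|\le R}\psi\ge2M^M$. Then choose $l\le n_1<\dots<n_M$ with $Rh_{n_1}\le1$ and $h_{n_i}\ge2Mh_{n_{i+1}}$. For $0<\tau<1$ let

$$
\Gamma_i=\{s\in R^1:\operatorname{dist}(h_{n_i}s/\tau-i/M,\mathbb Z)\le1/M\},\qquad \Gamma=\bigcap_{i=1}^M\Gamma_i .
$$

The set $\Gamma_i$ has period $\pi_i=\tau/h_{n_i}$, and its components have length $2\pi_i/M$. Whole components of $\Gamma_i$ fill at least a proportion $1/M$ of any interval of length at least $4\pi_i$. The components of $\Gamma_{i+1}$ are such intervals. So $\Gamma$ fills at least a proportion $M^{-M}$ of every interval of length $4\pi_M$. Consequently, for small $\tau$, there is a probability density $\kappa^{(l)}\le\psi$ vanishing outside $\{\|u\|\le R,\ u_1\in\Gamma\}$.

Put

$$
S=\{z\in[-1,2]^p:\operatorname{dist}(z_1/\tau,\mathbb Z)\le2/M\},\qquad g_l=H1_S .
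$$

Since $|S|\le C/M$, (4.0.1) holds if $M$ was chosen large enough. Given $x\in[0,1]^p$, take $i$ with $\operatorname{dist}(x_1/\tau-i/M,\mathbb Z)\le1/M$. Then $x-h_{n_i}u\in S$ whenever $\kappa^{(l)}(u)>0$.

Let $K=\sum_l2^{-l}\kappa^{(l)}$, and let $f$ satisfy (4.0.2). We get $K_{n_i}*f(x)\ge l$, which proves (4.3.1). Clearly $K\le1$. Condition (K3) holds because each $\kappa^{(l)}$ has compact support and $\|u\|^p\kappa^{(l)}(u)\le1$.

Finally, $E\tilde f_n(x)=K_n*f(x)$ and $\operatorname{Var}\tilde f_n(x)\le E\tilde f_n(x)/\lambda_n$. Along a subsequence on which the means tend to infinity, Chebyshev's inequality shows that $\tilde f_n(x)\to\infty$ in probability. This gives the last assertion.

Take $\Phi(t)=e^t$ and $h_n=n^{-r/p}$ in Theorem 4.3. For the same kernel, density, bandwidths and observations, $\tilde f_n(x)$ is a.s. unbounded at every point of the cube, while $f_n(x)\to f(x)$ a.s. at almost every point.

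Theorem 4.3 also applies to the sequence $h_m=2^{-jr/p}$, $m\in I_j$. Since $K_m*f$ is then constant in $m\in I_j$, Lemma 4.1 shows that $f_n$ itself diverges almost everywhere in the cube. This sequence is nonincreasing and satisfies (H3), (H5), (H7) and the second half of (H6). So the first half of (H6) cannot be replaced by monotonicity of $h_n$.

## References

[1] CALDERÓN, A.P. and ZYGMUND, A., *On singular integrals*. Amer. J. Math., 78 (1956), 289–309.

[2] DAVIES, H.I., *Strong consistency of a sequential estimator of a probability density function*. Bull. Math. Statist., 15 (1973), 49–54.

[3] DEVROYE, L., *On the pointwise and the integral convergence of recursive kernel estimates of probability densities*. Utilitas Math., 15 (1979), 113–128.

[4] DUOANDIKOETXEA, J. and RUBIO DE FRANCIA, J.L., *Maximal and singular integral operators via Fourier transform estimates*. Invent. Math., 84 (1986), 541–561.

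[5] ISOGAI, E., *Strong consistency and optimality of a sequential density estimator*. Bull. Math. Statist., 19 (1980), 55–69.

[6] JAMISON, B., OREY, S. and PRUITT, W., *Convergence of weighted averages of independent random variables*. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 4 (1965), 40–44.

[7] MOKKADEM, A., PELLETIER, M. and SLAOUI, Y., *The stochastic approximation method for the estimation of a multivariate probability density*. J. Statist. Plann. Inference, 139 (2009), 2459–2478.

[8] MONTGOMERY, H.L. and VAUGHAN, R.C., *Hilbert's inequality*. J. London Math. Soc. (2), 8 (1974), 73–82.

[9] STEIN, E.M., *On limits of sequences of operators*. Ann. of Math., 74 (1961), 140–170.

[10] STEIN, E.M., *Singular integrals and differentiability properties of functions*. Princeton University Press, 1970.

[11] WOLVERTON, C.T. and WAGNER, T.J., *Asymptotically optimal discriminant functions for pattern classification*. IEEE Trans. Inform. Theory, 15 (1969), 258–265.

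[12] YAMATO, H., *Sequential estimation of a continuous probability density function and mode*. Bull. Math. Statist., 14 (1971), 1–12.

[13] YANO, S., *Notes on Fourier analysis (XXIX): an extrapolation theorem*. J. Math. Soc. Japan, 3 (1951), 296–305.

[14] ZÓ, F., *A note on approximation of the identity*. Studia Math., 55 (1976), 111–122.

[15] *Weak type (1,1) counterexamples for singular integrals with odd kernels in $H^1\cap L(\log\log L)^\beta$*. Preprint, arXiv:2612.27935 (2026).
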